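# First-order strong accuracy for all time in noisy feedforward integrate-and-fire networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A time-driven simulation of a leaky integrate-and-fire (LIF) network can miss or add spikes, and over a long run these mismatches cannot be ignored. We analyze the Euler–Maruyama (EM) scheme with step $h$ for current-based LIF networks with exponential synapses, bounded Lipschitz drive, and independent Brownian noise in every current.

For every feedforward network, with arbitrary weights, the expected spike-count error in a unit window and the mean and mean-square state errors at a grid time $t$ are $O(h+e^{-ct})$. No trajectories are discarded, and no density or regularity property of the solution is assumed. The transient is absent if both systems start from the same state, with independent voltages of bounded density. The constant is a sum over synaptic paths. It is independent of depth and width when the absolute row sums of the weights lie below a positive threshold. We also prove that feedforward networks synchronize exponentially fast under common noise.

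For recurrent networks with constant drive and subcritical excitation, the scheme always synchronizes, and it converges uniformly in time if and only if the exact network synchronizes. Both properties are meant locally uniformly in the initial state. We obtain no rate in the recurrent case.

## 1 Introduction

### 1.1 Motivation: why long simulations need a different analysis

Dou, Chen, Lin and Xiao [1] developed a finite-horizon error theory for EM simulation of current-based LIF networks. For feedforward networks of depth $L$, they obtain a mean-square error $O(h|\log h|^L)$ on the event that exact and numerical spike counts match. They bound the mismatch probability by $O(\sqrt{h|\log h|})$. Both estimates assume bounds on threshold densities, spike loads or spike-time tails, and the constants depend on the horizon and the depth.

In [1, §8] they name the fixed horizon and depth as the main limitation of their strong theory. They ask whether mismatched paths recover, and whether the error can be bounded uniformly in time and, at subcritical gain, in depth. These questions matter whenever a simulation runs for many interspike intervals.

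The obstacle is that the dynamics is not contractive. Each spike multiplies an infinitesimal voltage perturbation by a factor larger than one, and this factor is unbounded at slow crossings. A finite perturbation may remove a spike altogether.

We avoid multiplying these factors. With its input fixed, a neuron's spike count in any later window is a step function of its present voltage, with at most two jumps on any interval of unit length. The error made during one unit of time therefore matters only if it carries the voltage across a jump. We show that the expected cost is of order $h$, and that it decays exponentially in the time remaining before the window.

### 1.2 Related work

**Simulation and long-time error.** Grid-induced artifacts and corrected schemes for LIF networks are studied in [2, 3]. The closest rigorous work is [1]. Combining local error with exponential forgetting is a standard route to time-uniform estimates [4, 5]. Here both ingredients must be proved for a discontinuous flow driven by common noise. Exponential ergodicity of a related kinetic neuron model is proved in [6]. It concerns laws, and does not compare trajectories driven by the same noise.

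**Reliability.** A neural system is called reliable if repeating its input reproduces its response [7, 8]. Monotonicity of integrate-and-fire maps is classical; see [9, 10] and [1, §5.2]. For acyclic networks of smooth phase oscillators with a stationary density, Lin, Shea-Brown and Young [11] prove that the Lyapunov exponents are nonpositive. For LIF neurons, [1, §5.4] derives a flux formula for the exponent and leaves its sign undetermined. Unreliable behavior is observed numerically in recurrent networks of other neuron models [11, 12].

**Random monotone maps.** Synchronization is known for broad classes of random circle homeomorphisms [13] and order-preserving random systems [14]. Our maps are discontinuous, and their order lives on a space that includes the spike counter, so we give a direct proof. It adapts the splitting idea of Dubins and Freedman [15] and the weighted contraction of Hairer and Mattingly [16]. Averaging a monotone function over one random coordinate, as we do in Section 5, is the mechanism behind Russo's formula [17].

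### 1.3 Contributions and interpretation

All results assume bounded Lipschitz drive and independent nondegenerate noise in every current.

(i) **Feedforward strong order one, uniformly in time.** The $L^1$ error, the mean-square error and the probability of a count mismatch in a unit window are all $O(h)$ after an exponentially decaying transient. The same bound follows for the weak error of Lipschitz observables.

(ii) **Uniformity in depth and width.** The error constant is a sum over the directed paths ending at the observed neuron. It stays bounded over all feedforward networks with sufficiently small absolute row sums.

(iii) **Reliability of feedforward networks.** Trajectories with common noise converge exponentially fast in $L^1$. For almost every initial state, the frozen-input Lyapunov exponent of each neuron is strictly negative.

(iv) **An exact criterion under recurrence.** With constant drive and subcritical excitation, time-uniform convergence is equivalent to reliability.

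### 1.4 Notation

| Symbol | Meaning |
|---|---|
| $v_i,\ I_i,\ N_i$ | Voltage, current and spike counter of neuron $i$ |
| superscript $h$ | The corresponding numerical quantity |
| $N(s,t]$ | $N(t)-N(s)$ |
| $W^+,\ \lvert W\rvert$ | Entrywise positive part and absolute value |
| $\lVert W\rVert_\infty,\ \lvert x\rvert$ | Largest absolute row sum; maximum norm of a vector |
| $\Lambda,\ S_i$ | Synaptic load (3) and path sum (4) |
| $t_m,\ T_n$ | Grid times and block endpoints |
| $Z_{i,n},\ \Gamma_{i,n}$ | Noise envelopes (8) |

### 1.5 Organization

Section 2 states the model and the results. Section 3 collects pathwise tools. Section 4 proves that a neuron forgets its voltage, and Section 5 deduces the error bounds. Section 6 treats recurrent networks, and Section 7 discusses what remains open.

## 2 Current-based LIF network and EM scheme

### 2.1 Continuous-time dynamics with reset

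We use the model of [1], scaled so that the reset is $0$, the threshold is $1$ and the membrane time constant is $1$. Let $\kappa>0$ be the inverse synaptic time constant. For $i$ in a finite set of neurons,

$$
dv_i=(-v_i+I_i)\,dt-dN_i,\qquad
dI_i=-\kappa\bigl(I_i-b_i(t)\bigr)dt+\kappa\sigma_i\,dB_i+\sum_jW_{ij}\,dN_j. \tag{1}
$$

The $B_i$ are independent Brownian motions, and $N_i$ counts the times at which $v_i(t^-)=1$. The state $X=(v,I)$ lies in the open set $\mathsf D=\{v_i<1\text{ for all }i\}$.

The network is *feedforward* if the graph with an edge $j\to i$ whenever $W_{ij}\ne0$ has no directed cycle or self-loop. Skip connections are allowed.

**Assumption 2.1 (Coefficients).** For some $K\ge1$, each $b_i$ is bounded by $K$ and $K$-Lipschitz, and $K^{-1}\le\sigma_i\le K$. Excitation is subcritical: the spectral radius satisfies $\rho(W^+)<\kappa$.

This assumption is in force throughout. Its last part is automatic for feedforward networks, where $W^+$ is nilpotent.

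Fix $0<\gamma\le\frac14\min(1,\kappa)$ with $\rho(W^+)<\kappa-2\gamma$. In the feedforward case take $\gamma=\frac14\min(1,\kappa)$.

### 2.2 Euler–Maruyama scheme with grid-based reset

Let $0<h\le h_0:=\frac12\min(1,\kappa^{-1})$ and $t_m=mh$. One step is

$$
\begin{aligned}
v_i^{\rm pre}&=(1-h)v_i^h(t_m)+hI_i^h(t_m),\qquad \Delta N_i^h=\mathbf 1_{\{v_i^{\rm pre}\ge1\}},\\
v_i^h(t_{m+1})&=(1-\Delta N_i^h)\,v_i^{\rm pre},\\
I_i^h(t_{m+1})&=(1-\kappa h)I_i^h(t_m)+\kappa h\,b_i(t_m)+\kappa\sigma_i\bigl(B_i(t_{m+1})-B_i(t_m)\bigr)+\sum_jW_{ij}\Delta N_j^h .
\end{aligned}\tag{2}
$$

This is the step of [1, §4.2]. Its spikes are dated $t_{m+1}$. Numerical quantities are constant on $[t_m,t_{m+1})$.

Initial states lie in $\mathsf D$ and have norm at most $K_0$, where $K_0\ge1$. We consider two settings, labelled by $\chi$.

- **$\chi=1$.** The states $X(0)$ and $X^h(0)$ are deterministic and may differ.
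- **$\chi=0$.** Here $X(0)=X^h(0)$ and the currents are deterministic. The voltages are independent of each other and of the noise, with densities bounded by $K_0$.

### 2.3 Main results

Define the nonnegative matrix $P$ and the synaptic load $\Lambda$ by

$$
P=\mathrm{Id}+|W|\bigl((\kappa-2\gamma)\mathrm{Id}-W^+\bigr)^{-1},\qquad \Lambda=\|P\|_\infty. \tag{3}
$$

Then $\|W\|_\infty\le\kappa\Lambda$. Also $\Lambda\le2$ whenever the network is feedforward and $\|W\|_\infty\le\kappa/4$.

**Theorem 2.2 (Time-uniform strong error).** *Let the network be feedforward. There are $C_*,C,c>0$, depending only on $\kappa,K,K_0$ and an upper bound for $\Lambda$, such that the following holds. Define the finite sum*

$$
S_i=\sum_{l\ge0}\sum_j\bigl((C_*|W|)^l\bigr)_{ij}. \tag{4}
$$

*In either initial setting, for every $h\le h_0$ and every neuron $i$:*

*(a) For all $0\le s\le t$,*

$$
\mathbb E\bigl|N_i(s,t]-N_i^h(s,t]\bigr|\le CS_i\bigl(h(1+t-s)+\chi e^{-cs}\bigr).
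$$

*(b) For all grid times $t$ and $p\in\{1,2\}$,*

$$
\mathbb E|v_i(t)-v_i^h(t)|^p+\mathbb E|I_i(t)-I_i^h(t)|^p\le CS_i\bigl(h+\chi e^{-ct}\bigr).
$$

*(c) There is $w_*=w_*(\kappa,K,K_0)>0$ such that, if $\|W\|_\infty\le w_*$, then (a) and (b) hold with $S_i\le2$ and with constants depending only on $\kappa,K,K_0$.*

For the next result, let

$$
D_i(t)=e^{-t}\prod_{s\le t}\frac{I_i(s)}{I_i(s)-1},
$$

where the product runs over the spikes of neuron $i$. This is the derivative of $v_i(t)$ with respect to $v_i(0)$ [9; 1, §5.4]. Write $X^x$ and $X^{h,x}$ for the solutions started at $x$, all driven by the same noise.

**Theorem 2.3 (Reliability and Lyapunov exponents).** *Let the network be feedforward.*

*(a) If $|x|,|x'|\le K_0$, the components belonging to neuron $i$ satisfy $\mathbb E|X_i^x(t)-X_i^{x'}(t)|\le CS_ie^{-ct}$ for all $t\ge0$.*

*(b) There is $c=c(\kappa,K,\Lambda)>0$ such that, for Lebesgue-almost every initial state and every $i$, almost surely $\limsup_{t\to\infty}t^{-1}\log D_i(t)\le-c$.*

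In particular, consider a single neuron with constant drive. Its exponent $-1+\int J_\infty(I)\log\frac I{I-1}\,dI$ in [1, §5.4], where $J_\infty$ is the stationary threshold flux, is strictly negative whenever the hypotheses of that formula hold.

Call the network *reliable* if, for every compact $\mathcal K\subset\mathsf D$,

$$
\lim_{t\to\infty}\ \sup_{x,x'\in\mathcal K}\mathbb E|X^x(t)-X^{x'}(t)|=0.
$$

Reliability of the scheme at a fixed $h$ is defined in the same way.

**Theorem 2.4 (Recurrent networks).** *Let $W$ be any matrix with $\rho(W^+)<\kappa$, and let the drives $b_i$ be constant.*

*(a) The scheme is reliable for every $h\le h_0$.*

*(b) The exact network is reliable if and only if, for every compact $\mathcal K\subset\mathsf D$,*

$$
\lim_{h\to0}\ \sup_{x\in\mathcal K}\ \sup_{t\ge0}\mathbb E|X^{h,x}(t)-X^x(t)|=0. \tag{5}
$$

In Sections 3–5, constants depend only on $\kappa,K,K_0,\gamma$ and an upper bound for $\Lambda$. Those in Lemma 3.3, Section 3.3 and Proposition 4.1 do not depend on $K_0$.

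## 3 Pathwise comparison and a priori bounds

### 3.1 An order that survives resets

Consider one neuron with a prescribed locally bounded input $I$. The *exact flow* is the voltage equation in (1). The *grid flow* is the voltage update in (2), for an input that is constant on each step.

A state is a pair $(N,v)\in\mathbb Z\times(-\infty,1)$. Put $y=N+v$ and define

$$
(N,v)\preceq(N',v')\quad\Longleftrightarrow\quad N\le N'\ \text{ and }\ y\le y'.
$$

Both flows commute with adding an integer to the counter.

**Lemma 3.1 (Comparison).**

*(a) Let two exact trajectories have inputs $I,I'$ on $[s_0,s_1]$. Suppose that $N(s_0)\le N'(s_0)$ and*

$$
y'(s_0)-y(s_0)+\int_{s_0}^te^{u-s_0}(I'-I)\,du\ge0\qquad(s_0\le t\le s_1).
$$

*Then $(N,v)\preceq(N',v')$ throughout $[s_0,s_1]$.*

*(b) With a common input, both flows preserve $\preceq$.*

*(c) For either flow, the number of spikes up to a given time is nondecreasing in the initial voltage. It increases by at most $\lceil d\rceil$ over an interval of initial voltages of length $d$.*

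*Proof.* (a) The function $y$ is continuous and $\dot y=-y+N+I$. Hence $e^{t-s_0}(y'-y)(t)$ equals the left side of the hypothesis plus $\int_{s_0}^te^{u-s_0}(N'-N)\,du$. So $y'\ge y$ up to and including the first time $\tau$ at which $N>N'$. Such a $\tau$ would be a spike of the unprimed trajectory, giving $y(\tau)=N(\tau)\ge N'(\tau)+1>y'(\tau)$. Thus no such time exists.

(b) The exact case follows from (a). On the grid, $y^{\rm pre}=(1-h)y+hN+hI$ is increasing in $(N,y)$. The new state is

$$
y_+=\min(y^{\rm pre},N+1),\qquad N_+=N+\mathbf 1_{\{y^{\rm pre}\ge N+1\}}.
$$

The first expression is monotone. The second is monotone too, as one sees by treating $N=N'$ and $N<N'$ separately.

(c) If $v\le v'\le v+d$, then $(0,v)\preceq(0,v')\preceq(\lceil d\rceil,v)$. Apply (b). ∎

**Lemma 3.2 (Grid trajectories are exact trajectories).** *Every grid trajectory with input $I^h$ has the same spikes and grid values as an exact trajectory with some input $\tilde I$. If $|v^h|,|I^h|\le A$, with $A\ge1$, on a grid interval of length at most $2$, then $\int|\tilde I-I^h|\le CA^2h$ over that interval.*

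*Proof.* On each step, let $\tilde v$ move linearly from $v^h(t_m)$ to $\min(v^{\rm pre},1)$, and set $\tilde I=\dot{\tilde v}+\tilde v$. Then $\tilde v$ reaches $1$ exactly at the numerical spikes, and

$$
\tilde I-I^h=\tilde v-v^h(t_m)-h^{-1}(v^{\rm pre}-1)^+ .
$$

Both $|\tilde v-v^h(t_m)|$ and the overshoot $(v^{\rm pre}-1)^+$ are at most $2Ah$. By (6) below, at most $1+2A$ steps have an overshoot. ∎

### 3.2 Noise envelopes

Between two spikes the voltage climbs from $0$ to at least $1$. For either flow, therefore,

$$
N(s,t]\le1+\int_s^tI^+ . \tag{6}
$$

Fubini's theorem then gives, for $\alpha>0$,

$$
\int_{(0,t]}e^{-\alpha(t-s)}dN(s)=\int_0^\infty\alpha e^{-\alpha u}N\bigl((t-u)^+,t\bigr]\,du\le1+\int_0^te^{-\alpha(t-s)}I^+(s)\,ds. \tag{7}
$$

Write

$$
I_i=\zeta_i+\sum_jW_{ij}r_j,\qquad r_j(t)=\int_{(0,t]}e^{-\kappa(t-s)}dN_j(s),
$$

where $\zeta_i$ solves the current equation without synaptic terms and $\zeta_i(0)=I_i(0)$. Decompose $I_i^h$ in the same way. In $r_j^h$, a spike that is $l$ steps old has weight $(1-\kappa h)^l$.

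Let $H=h\lceil1/h\rceil\in[1,\frac32]$ and $T_n=nH$. *Block $n$* is the interval $[T_{n-1},T_n]$. Let $\mathcal F_n$ be generated by the initial data and the noise up to $T_n$. Put

$$
\theta=e^{-\gamma},\qquad \beta_{j,n}=\sup_{t\in[T_{n-1},T_n]}|B_j(t)-B_j(T_{n-1})|,
$$

and define

$$
Z_{j,0}=K_0,\qquad Z_{j,n}=\theta Z_{j,n-1}+1+\beta_{j,n},\qquad \Gamma_{i,n}=\sum_jP_{ij}Z_{j,n}. \tag{8}
$$

These variables are at least $1$, and each of their moments is bounded uniformly in the indices. For $n\le l$,

$$
Z_{j,l}=\theta^{\,l-n}Z_{j,n}+Z', \tag{9}
$$

where $Z'\ge0$ is independent of $\mathcal F_n$ and has bounded moments. In particular, $\mathbb E[Z_{j,l}\mid\mathcal F_n]\le CZ_{j,n}$.

**Lemma 3.3 (Envelope bounds).** *For every continuous noise path, spikes do not accumulate. On block $n$, both the exact network and the scheme satisfy*

$$
|\zeta_i|\le CZ_{i,n},\qquad \sum_j|W_{ij}|r_j\le C(\Gamma_{i,n}-Z_{i,n}),\qquad |I_i|\le C\Gamma_{i,n}.
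$$

*Moreover, there is $C_0\ge8K$ with the following property. Put $U_{i,n}=[-C_0\Gamma_{i,n},1)$. Over block $n$, the exact flow with input $I_i$ and the grid flow with input $I_i^h$ both map*

$$
U_{i,n-1}\quad\text{into}\quad\bigl[-\tfrac34C_0\Gamma_{i,n},\,1\bigr), \tag{10}
$$

*and $|v|\le C\Gamma_{i,n}$ along the way.*

*Proof.* Integration by parts gives, on block $n$,

$$
|\zeta_i(t)|\le e^{-\kappa(t-T_{n-1})}|\zeta_i(T_{n-1})|+K+2\kappa K\beta_{i,n}.
$$

Summation by parts gives the same for $\zeta_i^h$ at grid times. The first bound follows by induction.

Let $\|f\|_t=\sup_{s\le t}e^{-\gamma(t-s)}|f(s)|$. By (7), in both systems,

$$
\|r_j\|_t\le1+\frac{e^{\gamma h}}{\kappa-\gamma}\|I_j^+\|_t
\le1+\frac{\|\zeta_j\|_t+\sum_kW_{jk}^+\|r_k\|_t}{\kappa-2\gamma}.
$$

The inverse in (3) is entrywise nonnegative, so it may be applied to this vector inequality. This bounds the currents up to any putative first accumulation time of spikes, and (6) then excludes accumulation. By (9), $\|\zeta_j\|_{T_n}\le CZ_{j,n}$. Taking $t=T_n$ gives the second bound, and hence $|I_i|\le C_1\Gamma_{i,n}$ for some $C_1$.

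For either flow, the negative part of the voltage satisfies $v^-(T_n)\le e^{-1}v^-(T_{n-1})+C_1\Gamma_{i,n}$. Inside the block the same holds without the factor $e^{-1}$. Since $\Gamma_{i,n-1}\le e^{1/4}\Gamma_{i,n}$ and $e^{-3/4}<\frac12$, we may take $C_0=\max(4C_1,8K)$. ∎

**Lemma 3.4 (Error in the free current).** *Let $Y_{i,n}=\sup_{t\in[T_{n-1},T_n]}\bigl|\int_{T_{n-1}}^t(\zeta_i-\zeta_i^h)\bigr|$. For every grid time $t$ in block $n$,*

$$
\|\zeta_i(t)-\zeta_i^h(t)\|_{L^2}+\|Y_{i,n}\|_{L^2}\le C(h+\chi e^{-\kappa n}).
$$

*Proof.* Drop the index $i$. On $[t_m,t_{m+1})$ put

$$
w(t)=\kappa\sigma\bigl(B(t)-B(t_m)\bigr)-\kappa(t-t_m)\bigl(\zeta^h(t_m)-b(t_m)\bigr).
$$

Then $z=\zeta-\zeta^h-w$ is continuous and $\dot z=-\kappa z-\kappa w+\kappa(b(t)-b(t_m))$.

The second term of $w$ is $O(h)$ in $L^2$. Integrate the first term over distinct steps against a deterministic weight. The results are independent and centered, with variances at most $Ch^3$ times the squared supremum of the weight on the step. Variation of constants gives $\|z(t)\|_{L^2}\le C(h+\chi e^{-\kappa t})$.

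Doob's inequality bounds the maximum of $|\int_{T_{n-1}}^tw|$ over the grid times of the block by $Ch$ in $L^2$. Incomplete steps add at most $\bigl(\sum_m(\int_{t_m}^{t_{m+1}}|w|)^2\bigr)^{1/2}$, which is also $O(h)$ in $L^2$. Finally, $w$ vanishes at grid times. ∎

**Lemma 3.5 (Spikes are nondegenerate).** *Fix an initial state and a time $t$. Almost surely, every exact spike is a strict crossing, no two neurons spike simultaneously, and no spike occurs at $t$.*

*Proof.* Until the next spike, the voltages agree with independent Gaussian processes having $C^1$ paths and positive variance at positive times. Bulinskaya's lemma [18, Ch. 1] states that a $C^1$ process on a compact interval, with uniformly bounded one-time densities, almost surely has no critical point at a prescribed level. So threshold hits are strict crossings. The hitting times are independent and have no atoms at finite times, so they are distinct. Apply the strong Markov property at successive spikes. ∎

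### 3.3 One Gaussian coordinate

From here to the end of Section 5 the network is feedforward. We fix a neuron $i$ and usually drop its index. Then $P_{ii}=1$, and the exact and numerical synaptic inputs to $i$ depend neither on $B_i$ nor on $v_i(0)$.

Let $a=(1-\kappa h)^{H/h}\in[e^{-3\kappa},e^{-\kappa H}]$. For $n\ge2$, let $\phi$ equal $\phi_0$ on block $n-1$, equal $-a\phi_0$ on block $n$, and vanish elsewhere. Here $\phi_0=(H(1+a^2))^{-1/2}$. Set

$$
G=G_n=\int\phi\,dB_i,\qquad B_i=B_i^\circ+G\int_0^{\cdot}\phi .
$$

The variable $G$ is standard normal. It is independent of $B_i^\circ$, of the other Brownian motions and of the initial data. A superscript $\circ$ means that a quantity is evaluated at $G=0$.

We have $I=I^\circ+G\psi$ and $I^h=I^{h\circ}+G\psi^h$. Here $\dot\psi=-\kappa\psi+\kappa\sigma\phi$ with $\psi(0)=0$, and $\psi^h$ is its Euler approximation. Both increase on block $n-1$ and decrease on block $n$, and

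$$
\psi(T_n)=\sigma\phi_0(1-e^{-\kappa H})(e^{-\kappa H}-a)\ge0,\qquad \psi^h(T_n)=0.
$$

Consequently,

$$
\begin{gathered}
0\le\psi,\psi^h\le K,\qquad |\psi-\psi^h|\le Ch,\qquad \psi^h=0\ \text{ on }[T_n,\infty),\\
\int_{T_{n-2}}^{T_{n-1}}\psi\ge c,\qquad \int\psi^h=\sigma\phi_0H(1-a)\ge c .
\end{gathered}\tag{11}
$$

As functions of $G$, every $Z_{k,l}$ and $\Gamma_l$ is convex and $C$-Lipschitz, and every $Y_l$ is $Ch$-Lipschitz.

In Section 4 we also allow $h=0$. This means the exact flow, with $H=1$, $a=e^{-\kappa}$, $I^h=I$ and $\psi^h=\psi$.

## 4 Resynchronization and Lyapunov exponents

### 4.1 A neuron forgets its voltage

Fix a window $(s,t]$ and an integer $M\ge0$ with $T_M\le s$. For $n\le M$, start the grid flow with input $I^h$ from voltage $v$ at time $T_n$. Let $f_n(v)$ be its number of spikes in $(s,t]$, and define

$$
A_n=\{f_n\text{ is not constant on }U_n\}.
$$

For $n>M$, let $A_n$ be the whole sample space. By (10), $A_n\subset A_{n+1}$.

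**Proposition 4.1 (Exponential forgetting).** *There is $c_0>0$ such that, for $0\le h\le h_0$, for $n\le M$, and for every realization of the past up to $T_n$,*

$$
\mathbb P(A_n\mid\mathcal F_n)\le C\,\Gamma_n\,e^{-c_0(M-n)}.
$$

*Proof.* By (9), $\mathbb E[\Gamma_{n+\ell}\mid\mathcal F_n]\le\theta\Gamma_n+C_2$ for every $\ell\ge1$. Put $R=2C_2/(1-\theta)$, taking $C_2\ge1$. We choose an integer $\ell\ge3$ in Step 2; until then, constants written $C$ do not depend on it. Suppose $n'=n+\ell\le M$, and use the coordinate $G=G_{n'}$.

**Step 1: a silent stretch.** Let $\mu=C_3(R+\ell)$, with $C_3$ chosen below. Let $d$ equal $-\mu$ on blocks $n+1,\dots,n'-1$ and $-\mu/a$ on block $n'$. Then $\int\phi\,d\,du=0$. Let $\hat Q$ be the event that

$$
\Gamma_n\le R,\qquad
\sum_{l=n+1}^{n'}\sum_{j\ne i}P_{ij}\beta_{j,l}\le C_4\ell,\qquad
\sup_{u\in[T_n,T_{n'}]}\Bigl|B_i^\circ(u)-B_i^\circ(T_n)-\int_{T_n}^ud\Bigr|\le1 .
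$$

By Markov's inequality we can fix $C_4$ so that the middle condition has probability at least $\frac12$. The event $\hat Q$ does not involve $G$. Set $Q=\hat Q\cap\{|G|\le1\}$.

Since $d$ is orthogonal to $\phi$, the last condition and $|G|\le1$ both hold when $B_i-B_i(T_n)$ stays in a small fixed tube around $\int d$. The Cameron–Martin theorem and independence give

$$
\mathbb P(Q\mid\mathcal F_n)\ge p\quad\text{on }\{\Gamma_n\le R\}, \tag{12}
$$

where $p=p(\ell)>0$ is independent of $h$.

On $Q$, Lemma 3.3 bounds the synaptic input by $C(R+\ell)$ on $[T_n,T_{n'}]$. The contributions to $\zeta^h$ from its value at $T_n$, from $b$, and from the bounded deviation of $B_i$ from $\int d$ total at most $CR$. From $T_{n+1}$ on, the drift $d$ contributes at most $-\sigma\mu(1-a)\le-c\mu$. We fix $C_3$ so large that $I^h\le0$ on $[T_{n+1},T_{n'}]$. No trajectory of the flow can then spike in $(T_{n+1},T_{n'}]$.

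On $Q$ we also have $\Gamma_{n+1}\le C(R+\ell)$, and $\Gamma_{n+1}$ does not involve $G$. The flow from $T_{n+1}$ to $T_{n'}$ is affine, so it maps $U_{n+1}$ onto an interval

$$
J+\omega G,\qquad |J|\le C(R+\ell)e^{-\ell},\qquad c\le\omega\le K .
$$

Here $J$ does not involve $G$. The number $\omega$ is the subthreshold voltage response to $\psi^h$, and its bounds follow from (11).

**Step 2: sliding the interval.** Freeze all randomness except $G$, including the future noise, and suppose that $\hat Q$ holds. By (11), $f_{n'}$ does not depend on $G$. Let $\hat J=J+\omega[-1,1]$. The margin in (10) is at least $C_0/4\ge2\omega$. Hence $\hat J\subset U_{n'}$ for every value $|G|\le1$.

If $f_{n'}$ is constant on $\hat J$, then $A_n$ fails for all $|G|\le1$.

Otherwise $A_{n'}$ holds for all $|G|\le1$. By Lemma 3.1(c), $f_{n'}$ is a difference of two monotone step functions, with at most $2\lceil|\hat J|\rceil$ jumps in $\hat J$ in total. The event $A_n$ requires the closure of $J+\omega G$ to contain one of these jumps. When $|J|\le1$, this confines $G$ to a set of Lebesgue measure at most $C|J|$.

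Now fix $\ell$ so large that $|J|\le1$ and this set has probability at most $\frac12\mathbb P(|G|\le1)$. In both cases we obtain

$$
\mathbb P(A_n\cap Q\mid\mathcal F_n)\le\tfrac12\,\mathbb P(A_{n'}\cap Q\mid\mathcal F_n).
$$

Off $Q$ we use $A_n\subset A_{n'}$. Since $Q\in\mathcal F_{n'}$,

$$
\mathbb P(A_n\mid\mathcal F_n)\le\mathbb E\bigl[(1-\tfrac12\mathbf 1_Q)\,\mathbb P(A_{n'}\mid\mathcal F_{n'})\bigm|\mathcal F_n\bigr]. \tag{13}
$$

**Step 3: iteration.** Let $\eta=p/(4C_2)$ and $V_n=1+\eta\Gamma_n$. By (12) and the choice of $R$,

$$
\mathbb E\bigl[(1-\tfrac12\mathbf 1_Q)V_{n'}\bigm|\mathcal F_n\bigr]\le
\begin{cases}
1-p/4+\theta\eta\Gamma_n,&\Gamma_n\le R,\\
1+\frac{1+\theta}2\eta\Gamma_n,&\Gamma_n>R.
\end{cases}
$$

Both expressions are at most $\vartheta V_n$ for one constant $\vartheta<1$. Iterate (13) and bound the last conditional probability by $1\le V$. This gives $\mathbb P(A_n\mid\mathcal F_n)\le\vartheta^{\lfloor(M-n)/\ell\rfloor}V_n$. ∎

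### 4.2 The sign of the Lyapunov exponent

*Proof of Theorem 2.3(b).* Take $h=0$ and fix all initial coordinates except $v=v_i(0)\in[-K_0,1)$. By (7), the voltage at time $t$ is

$$
\Phi_t(v)=e^{-t}v+\int_0^te^{-(t-s)}I(s)\,ds-\int_0^\infty e^{-u}N\bigl((t-u)^+,t\bigr]\,du .
$$

By Lemma 3.1(c), each count in the last integral has total variation at most $2\lceil K_0+1\rceil$ as a function of $v$. By Proposition 4.1, it is constant in $v$ except with probability $Ce^{-c_0(t-u)^+}$. So the expected total variation of $\Phi_t$ is at most $Ce^{-ct}$, where $c=\min(c_0,\frac12)$ does not depend on $K_0$.

By Lemma 3.5 and Fubini's theorem, almost surely $\Phi_t'(v)=D_i(t)$ for almost every $v$. Therefore

$$
\int_{-K_0}^1\mathbb E D_i(t)\,dv\le Ce^{-ct}.
$$

For $c'<c$, the series $\sum_ne^{c'n}D_i(n)$ is thus almost surely finite for almost every $v$. Since $e^tD_i(t)$ is nondecreasing, the resulting bound extends from integer times to all times. Finally, $K_0$ is arbitrary. ∎

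## 5 Strong error via monotone averaging

### 5.1 Weighted errors and synaptic propagation

Set $c_1=\frac14\min(c_0,\gamma)$ and $\varepsilon_n=h+\chi e^{-c_1n}$. For each neuron $j$ define

$$
\mathcal E_j=\sup_{M\ge0}\ \max_k\ \sup_{T_M\le s\le t\le T_{M+1}}
\varepsilon_M^{-1}\,\mathbb E\Bigl[\bigl|N_j(s,t]-N_j^h(s,t]\bigr|\,Z_{k,M+1}\Bigr].
$$

This is finite by (6) and Lemma 3.3. The weight accounts for the correlation between large inputs and large errors. Only its first power is needed, so the estimate will close without a loss from layer to layer.

For the fixed neuron $i$, put

$$
\xi_n=\sum_j|W_{ij}|\int_{T_{n-1}}^{T_n}|r_j-r_j^h|,\qquad
\delta_n=h\Gamma_n^2+Y_n+\xi_n,\qquad
\mathcal R=1+\sum_j|W_{ij}|\mathcal E_j .
$$

Consider any grid trajectory with input $I^h$ that starts block $n$ in $U_{n-1}$. By Lemmas 3.2 and 3.3 and an integration by parts, its input $\tilde I$ satisfies

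$$
\sup_{t\in[T_{n-1},T_n]}\Bigl|\int_{T_{n-1}}^te^{u-T_{n-1}}(\tilde I-I)\,du\Bigr|\le C\delta_n. \tag{14}
$$

**Lemma 5.1 (From count errors to input errors).** *Let $t$ lie in block $n$, let $l\ge n$, and let $\alpha\in\{1,\kappa\}$. For all neurons $j,k$,*

$$
\mathbb E\Bigl[\Bigl|\int_{(0,t]}e^{-\alpha(t-s)}d(N_j-N_j^h)\Bigr|Z_{k,l}\Bigr]\le C\mathcal E_j\varepsilon_n,
$$

$$
\mathbb E\bigl[|r_j(t)-r_j^h(t)|Z_{k,l}\bigr]\le C(1+\mathcal E_j)\varepsilon_n,\qquad
\mathbb E[\delta_nZ_{k,l}]\le C\mathcal R\,\varepsilon_n .
$$

*Proof.* Split $((t-u)^+,t]$ into at most $u+2$ pieces, each contained in one block. By (9) and the definition of $\mathcal E_j$, the weighted count error on this window is at most $C(u+2)e^{c_1u}\mathcal E_j\varepsilon_n$. Insert this into the identity in (7), and use $c_1<\alpha$. This proves the first bound.

For a numerical spike of age $u$, its weight in $r_j^h$ differs from $e^{-\kappa u}$ by at most $Che^{-\kappa u/2}$. By (7), (9) and Lemma 3.3, these differences sum to at most $Ch\Gamma_{j,n}$. This gives the second bound. The third follows from the second, Lemma 3.4 and the moment bounds. ∎

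### 5.2 The cost of one numerical block

Fix $T_M\le s\le t\le T_{M+1}$. Let *hybrid $n$* be the trajectory that starts from $v_i(0)$, follows the exact flow with input $I$ until $T_n$, and then follows the grid flow with input $I^h$. Let $F_n$ be its count in $(s,t]$. Then

$$
N(s,t]-N^h(s,t]=\bigl(F_2-N^h(s,t]\bigr)+\sum_{n=2}^M(F_{n+1}-F_n). \tag{15}
$$

**Lemma 5.2 (One block).** *For $2\le n\le M$ and every $k$,*

$$
\mathbb E\bigl[|F_{n+1}-F_n|Z_{k,M+1}\bigr]\le C\mathcal R\,\varepsilon_n\,e^{-2c_1(M-n)}.
$$

*Proof.* Use $G=G_n$ and freeze all other randomness. For $\tau\in\{s,t\}$, let $\mathcal N_\tau(g)$ be the counter of hybrid $n+1$ at time $\tau$ when $G=g$. This hybrid has input $I^\circ+g\psi$ until $T_{n+1}$. Its later input does not depend on $g$.

**Step 1: monotonicity.** By (11) and Lemma 3.1, for $g\le g'$,

$$
0\le\mathcal N_\tau(g')-\mathcal N_\tau(g)\le1+C(g'-g). \tag{16}
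$$

For the upper bound, raise the counter of the $g$-trajectory by $\lceil C(g'-g)\rceil$ at time $T_{n-2}$. Lemma 3.1(a) shows that it then dominates the $g'$-trajectory until $T_{n+1}$, and Lemma 3.1(b) applies afterwards.

For $q\ge1$ and $\epsilon>0$, it follows that

$$
\int_{-q}^q\bigl[\mathcal N_\tau(g+\epsilon)-\mathcal N_\tau(g-\epsilon)\bigr]dg
=\int_{-\epsilon}^{\epsilon}\bigl[\mathcal N_\tau(u+q)-\mathcal N_\tau(u-q)\bigr]du\le Cq\epsilon. \tag{17}
$$

**Step 2: a sandwich.** On $[T_{n-2},T_{n+1}]$, hybrid $n$ is an exact trajectory by Lemma 3.2. Its input differs from $I$ only on block $n+1$, where (14) applies.

Recall that $\psi\ge0$ and that its integral over block $n-1$ is at least $c$. So if $\epsilon\ge C\delta_{n+1}$, Lemma 3.1(a) places hybrid $n$ between the versions of hybrid $n+1$ with parameters $G-\epsilon$ and $G+\epsilon$. Lemma 3.1(b) preserves this order after $T_{n+1}$.

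At $T_{n+1}$, both hybrids with parameter $G$ have voltage in $U_{n+1}$. Hence $F_n=F_{n+1}$ off $A_{n+1}$. We conclude that

$$
|F_{n+1}-F_n|\le\mathbf 1_{A_{n+1}}\sum_{\tau\in\{s,t\}}\bigl[\mathcal N_\tau(G+\epsilon)-\mathcal N_\tau(G-\epsilon)\bigr]. \tag{18}
$$

**Step 3: averaging over $G$.** Let $q\ge1$ be an integer and suppose $|G|\le q$. By Section 3.3 we may take $\epsilon=Cq^2\delta_{n+1}^\circ$, and $Z_{k,M+1}\le CqZ_{k,M+1}^\circ$.

The event $A_{n+1}$ depends on $G$ only through the convex function $\Gamma_{n+1}$, and it grows with $\Gamma_{n+1}$. Let $A^q$ be this event evaluated at whichever of $G=\pm q$ gives the larger $\Gamma_{n+1}$. Then $A^q$ does not involve $G$, and it contains $A_{n+1}$ when $|G|\le q$.

On $q-1\le|g|\le q$ the Gaussian density is at most $e^{-(q-1)^2/2}$. Thus (17) and (18) give

$$
\mathbb E\bigl[|F_{n+1}-F_n|Z_{k,M+1}\bigr]\le C\sum_{q\ge1}q^4e^{-(q-1)^2/2}\,
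\mathbb E\bigl[\delta_{n+1}^\circ Z_{k,M+1}^\circ\mathbf 1_{A^q}\bigr]. \tag{19}
$$

**Step 4: averaging over the future.** Proposition 4.1 holds for every past, including the past with $G$ replaced by $\pm q$. Therefore

$$
\mathbb P(A^q\mid\mathcal F_{n+1})\le Cq\,\Gamma_{n+1}^\circ e^{-c_0(M-n)}.
$$

For $n=M$ this is trivial. By (9) and Cauchy–Schwarz,

$$
\mathbb E\bigl[Z_{k,M+1}^\circ\mathbf 1_{A^q}\bigm|\mathcal F_{n+1}\bigr]\le Cq\,e^{-2c_1(M-n)}\bigl(Z_{k,n+1}^\circ+\Gamma_{n+1}^\circ\bigr). \tag{20}
$$

The variable $\delta_{n+1}^\circ$ is $\mathcal F_{n+1}$-measurable. Also, $\Gamma^\circ_{n+1}$ is a combination of the $Z^\circ_{j,n+1}$ with total weight at most $\Lambda$. It therefore suffices to prove, for every $j$,

$$
\mathbb E[\delta_{n+1}^\circ Z_{j,n+1}^\circ]\le C\mathcal R\varepsilon_n .
$$

The terms $h(\Gamma^\circ_{n+1})^2$ and $Y^\circ_{n+1}\le Y_{n+1}+Ch|G|$ are controlled by the moment bounds and Lemma 3.4. The term $\xi_{n+1}$ does not involve $G$. Hence

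$$
\mathbb E[\xi_{n+1}Z^\circ_{j,n+1}]\le\mathbb E\bigl[\xi_{n+1}(Z_{j,n+1}+C|G|)\bigr]\le C\,\mathbb E[\xi_{n+1}Z_{j,n+1}],
$$

and Lemma 5.1 applies. ∎

**Lemma 5.3 (The first two blocks).** *For every $k$,*

$$
\mathbb E\bigl[|F_2-N^h(s,t]|\,Z_{k,M+1}\bigr]\le C\mathcal R\,\varepsilon_M .
$$

*Proof.* Suppose $\chi=1$. Then $|F_2-N^h(s,t]|\le C\Gamma_2\mathbf 1_{A_2}$. For $M\ge2$ this follows from Lemma 3.1(c) on $U_2$, and for $M\le1$ from (6). Cauchy–Schwarz and Proposition 4.1 bound the expectation by $Ce^{-c_0M/2}$.

Suppose $\chi=0$, so that $N^h(s,t]=F_0$. We use $g=v_i(0)$ in place of $G$. For any real $g$, start hybrid $2$ with counter $N=\max(\lfloor g\rfloor,0)$ and $y=g$. Let $\mathcal N_\tau(g)$ be its counter at time $\tau$. Lemma 3.1 gives (16), and hence (17).

By (14) and Lemma 3.1, hybrid $0$ lies between the versions of hybrid $2$ started from $g\pm\epsilon$, where $\epsilon=C(\delta_1+\delta_2)$. Also $F_0=F_2$ off $A_2$. None of $\epsilon$, $A_2$ and $Z_{k,M+1}$ involves $g$. Integrating against the bounded density of $g$ bounds the expectation by

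$$
C\,\mathbb E\bigl[(\delta_1+\delta_2)Z_{k,M+1}\mathbf 1_{A_2}\bigr]
\le Ce^{-2c_1M}\,\mathbb E\bigl[(\delta_1+\delta_2)(Z_{k,2}+\Gamma_2)\bigr].
$$

The last inequality is proved as (20) was, using $Z_{k,1}\le CZ_{k,2}$ when $M=0$. Lemma 5.1 finishes the proof. ∎

### 5.3 Summation over time and synaptic paths

*Proof of Theorem 2.2.* Insert Lemmas 5.2 and 5.3 into (15). Since $\sum_{n\le M}e^{-2c_1(M-n)}\varepsilon_n\le C\varepsilon_M$, there is a constant $C_*$ such that

$$
\mathcal E_i\le C_*\Bigl(1+\sum_j|W_{ij}|\mathcal E_j\Bigr)\qquad\text{for every }i.
$$

The matrix $|W|$ is nilpotent, so iteration gives $\mathcal E_i\le C_*S_i$. It follows that $\mathcal R\le S_i$. Splitting $(s,t]$ into blocks and using $Z\ge1$ proves (a).

For (b), let $t$ be a grid time in block $n$. Lemmas 3.4 and 5.1 give

$$
\mathbb E\bigl[|I(t)-I^h(t)|Z_{k,n}\bigr]\le CS_i\varepsilon_n .
$$

By Lemma 3.2,

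$$
v(t)-v^h(t)=e^{-t}\bigl(v(0)-v^h(0)\bigr)+\int_0^te^{-(t-u)}(I-\tilde I)\,du-\int_{(0,t]}e^{-(t-u)}d(N-N^h).
$$

By (14), the middle term has absolute value at most $C\sum_{l\le n}e^{-(n-l)}\delta_l$. Lemma 5.1 then gives the same weighted bound for the voltage error. Dropping the weight proves the case $p=1$. Both errors are at most $C\Gamma_n=C\sum_kP_{ik}Z_{k,n}$, so the weighted bounds also prove the case $p=2$.

For (c), take the constants associated with $\Lambda\le2$ and set $w_*=\min\{\kappa/4,\,1/(2C_*)\}$. Then $S_i\le\sum_l2^{-l}=2$. ∎

*Proof of Theorem 2.3(a).* Compare $X^x$ and $X^{x'}$ with the same numerical trajectory, using Theorem 2.2(b) with $\chi=1$. Then let $h=t/m$ tend to zero. ∎

**Remark 5.4 (The order in (a) cannot be improved).** A neuron with no presynaptic partner has $\mathbb EN(0,1]>0$, and its spikes almost surely avoid the grid. Some open step $(t_m,t_{m+1})$ therefore has expected exact count at least $ch$. The numerical count there is zero.

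**Remark 5.5 (Some gain condition is needed in (c)).** Consider a chain with $b_j\equiv2$ and weights $w>\kappa$. Let $\nu_j=\liminf_{T\to\infty}\mathbb EN_j(0,T]/T$. Integrate (1), using $v_j<1$ and $\kappa\int_0^Tr_j=N_j(0,T]-r_j(T)$. This gives $\nu_1\ge1$ and $\nu_{j+1}\ge1+(w/\kappa)\nu_j$. Numerical rates never exceed $1/h$. At fixed $h$, the count error per unit time thus grows exponentially with depth, although every frozen-input exponent is negative.

## 6 Recurrent networks: uniform convergence and reliability

In this section $W$ may have cycles and the drives are constant. Constants may depend on the network. By Lemma 3.3, second moments are bounded uniformly in $t$, in $h$, and over bounded sets of initial states. It is therefore enough to prove each convergence statement in probability.

### 6.1 The scheme always synchronizes

*Proof of Theorem 2.4(a).* Fix $h$ and run two copies with the same noise. Let $\mathcal T_\delta$ be the set of pairs of states at distance at most $\delta$ whose currents are all nonpositive.

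**Step 1: locking.** Start in $\mathcal T_\delta$. Neither copy spikes in the first step. As long as their spikes agree, their difference follows the linear subthreshold recursion, with voltage components occasionally set to zero. It is therefore at most $C\delta e^{-\gamma t_m}$.

A first disagreement at $t_m$, with $m\ge2$, requires $|v_i^{\rm pre}-1|\le C\delta e^{-\gamma t_m}$ for some $i$ in the first copy. Given the past up to $t_{m-2}$, this pre-reset voltage is Gaussian with variance $\kappa^2\sigma_i^2h^3$. Summing over $i$ and $m$ shows that the spikes ever disagree with probability at most $C_h\delta$.

**Step 2: reaching $\mathcal T_\delta$.** Start from two states of norm at most $R$. Sufficiently negative first Brownian increments make all currents nonpositive in both copies. Later increments below $-|b_i|h/\sigma_i$ keep them nonpositive. No further spikes then occur, and the difference decays geometrically. So the pair reaches $\mathcal T_\delta$ within $m_0$ steps with probability at least $p>0$, where $m_0$ and $p$ depend on $R,\delta,h$.

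**Step 3: conclusion.** Given $\epsilon>0$, choose $\delta$ with $(C+C_h)\delta\le\epsilon$. Choose $R$ so that, at every time and from any initial states in $\mathcal K$, both copies have norm at most $R$ with probability at least $1-\epsilon$.

Let $u_l$ be the probability that $\mathcal T_\delta$ has not been reached by step $lm_0$. Then $u_{l+1}\le u_l-p(u_l-\epsilon)$, so $u_l\le\epsilon+(1-p)^l$. By Step 1 and the strong Markov property, at all sufficiently large times the copies are within $\epsilon$ with probability at least $1-3\epsilon$, uniformly over $\mathcal K$. ∎

### 6.2 Two compactness lemmas

**Lemma 6.1 (Finite horizons).** *For compact $\mathcal K\subset\mathsf D$ and $T<\infty$,*

$$
\lim_{h\to0}\ \sup_{x\in\mathcal K}\ \sup_{t\le T}\mathbb E|X^{h,x}(t)-X^x(t)|=0.
$$

*Proof.* By compactness it suffices to consider sequences $x_n\to x$, $u_n\to u$ and $h_n\to0$. We show that $X^{x_n}(u_n)$ and $X^{h_n,x_n}(u_n)$ both converge almost surely to $X^x(u)$. Fix a noise path for which the conclusions of Lemma 3.5 hold for $X^x$ and the time $u$.

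We argue by induction over the finitely many spikes of $X^x$ before time $T+1$. Suppose that the time of the $l$th approximating spike, and the state just after it, converge to those of $X^x$. For $l=0$ this is the convergence $x_n\to x$.

Continue each trajectory from that spike with the thresholds removed. These continuations solve a linear equation with additive noise, or its Euler discretization, so they converge locally uniformly. The limit starts in the open set $\mathsf D$ and leaves it by a strict crossing of a single neuron. For large $n$, the approximations therefore leave through that neuron alone. Their exit times and post-spike states converge, which completes the induction. Since $u$ is not a spike time of $X^x$, the claim follows. ∎

**Lemma 6.2 (No concentration at threshold).** *Let $\mathcal K\subset\mathsf D$ be compact and let $\epsilon>0$. There are a compact $\mathcal K'\subset\mathsf D$ and $h_1>0$ such that each of $X^x(t)$ and $X^{h,x}(t)$ lies in $\mathcal K'$ with probability at least $1-\epsilon$. This holds for all $x\in\mathcal K$, all $h\le h_1$ and all grid times $t\ge1$.*

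*Proof.* The argument is the same for both systems. By Lemma 3.3, there is $R\ge1$ such that the state has norm at most $R$ throughout $[t-1,t]$ with probability at least $1-\epsilon/2$. For small $h$, choose a multiple $\tau$ of $h$ in $[\frac1{4R},\frac1{2R}]$.

On this event, $v_i(t)>1-\delta>\frac12$ implies that neuron $i$ has not spiked in $(t-\tau,t]$. The network then agrees on that interval with a modified network, in which the threshold of $i$ is removed at time $t-\tau$.

In the modified network, the synaptic input to $i$ does not depend on the increments of $B_i$ after $t-\tau$. Given the past and the other Brownian motions, $v_i(t)$ is therefore Gaussian. Its variance is bounded below in terms of $R$ once $h$ is small. So the probability that the norm bound holds and $v_i(t)>1-\delta$ is at most $C_R\delta$. Sum over $i$, choose $\delta$ small, and take

$$
\mathcal K'=\{x:\ |x|\le R,\ v_i\le1-\delta\text{ for all }i\}.\qquad∎
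$$

### 6.3 The equivalence

*Proof of Theorem 2.4(b).* Assume (5). For $x,x'\in\mathcal K$,

$$
|X^x-X^{x'}|\le|X^x-X^{h,x}|+|X^{h,x}-X^{h,x'}|+|X^{h,x'}-X^{x'}|.
$$

Take expectations and the supremum over $x,x'$. Let $t\to\infty$, using part (a), and then let $h\to0$. This proves reliability.

Conversely, assume reliability and fix $\epsilon>0$. Take $\mathcal K'$ from Lemma 6.2. Choose $T$ such that $\mathbb E|X^z(u)-X^{z'}(u)|\le\epsilon$ for all $z,z'\in\mathcal K'$ and $u\ge T$. Lemma 6.1 handles the times $t\le T+2$.

For larger $t$, choose a grid time $s\in[t-T-1,t-T]$ and put $u=t-s$. With probability at least $1-2\epsilon$, both $z=X^{h,x}(s)$ and $z'=X^x(s)$ lie in $\mathcal K'$. For such a pair,

$$
\mathbb E|X^{h,z}(u)-X^{z'}(u)|\le\mathbb E|X^{h,z}(u)-X^z(u)|+\epsilon .
$$

By Lemma 6.1, the right side is at most $2\epsilon$ for small $h$, uniformly in $z\in\mathcal K'$ and $u\le T+1$. The Markov property at $s$ now gives $\mathbb E[\min(1,|X^{h,x}(t)-X^x(t)|)]\le4\epsilon$, uniformly in $t$ and $x\in\mathcal K$. The second-moment bound yields (5). ∎

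## 7 Discussion

In a noisy feedforward LIF network, the step size needed for single-trial accuracy in a window does not depend on how late that window is. Cumulative counts may drift apart at a rate $O(h)$, but old mismatches are forgotten exponentially fast. This establishes, for feedforward networks, the recovery and the time- and depth-uniform bounds proposed in [1, §8].

**Constants.** The proof of forgetting uses silent stretches, which can be very rare under strong drive or weak noise. Our constants and the threshold $w_*$ are therefore not practical estimates. Uniformity in width also requires bounded absolute row sums, so it does not cover dense networks of width $n$ with weights of size $n^{-1/2}$.

**Recurrence.** By Theorem 2.4(a), eventual agreement of two simulations at one fixed step size is no evidence that the exact network is reliable. We do not determine which networks with cycles are reliable, and we prove no convergence rate for them. Sections 4 and 5 use the fact that a neuron's noise does not affect its own synaptic input. Removing that restriction, even for weak feedback, is the main remaining problem.

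## References

1. X. Dou, F. Chen, K. K. Lin, Z.-C. Xiao, *Numerical analysis for leaky-integrate-fire networks under Euler–Maruyama*, arXiv:2603.10854 (2026).
2. D. Hansel, G. Mato, C. Meunier, L. Neltner, *On numerical simulations of integrate-and-fire neural networks*, Neural Comput. 10 (1998).
3. M. J. Shelley, L. Tao, *Efficient and accurate time-stepping schemes for integrate-and-fire neuronal networks*, J. Comput. Neurosci. 11 (2001).
4. L. Angeli, D. Crisan, M. Ottobre, *Uniform in time convergence of numerical schemes for stochastic differential equations via strong exponential stability: Euler methods, split-step and tamed schemes*, arXiv:2303.15463.
5. K. Schuh, I. Souttar, *Conditions for uniform in time convergence: applications to averaging, numerical discretisations and mean-field systems*, arXiv:2412.05239.
6. X. Dou, F. Kong, W. Xu, Z. Zhou, *A voltage-conductance kinetic system from neuroscience: probabilistic reformulation and exponential ergodicity*, arXiv:2305.03992.
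7. Z. F. Mainen, T. J. Sejnowski, *Reliability of spike timing in neocortical neurons*, Science 268 (1995).
8. R. Brette, E. Guigon, *Reliability of spike timing is a general property of spiking model neurons*, Neural Comput. 15 (2003).
9. R. Brette, *Dynamics of one-dimensional spiking neuron models*, J. Math. Biol. 48 (2004).
10. T. Jäger, *Neuronal coding of pacemaker neurons – a random dynamical systems approach*, arXiv:0903.4664.
11. K. K. Lin, E. Shea-Brown, L.-S. Young, *Reliability of coupled oscillators II: larger networks*, arXiv:0708.3063.
12. G. Lajoie, K. K. Lin, E. Shea-Brown, *Chaos and reliability in balanced spiking networks with temporal drive*, arXiv:1209.3051.
13. D. Malicet, *Random walks on Homeo(S¹)*, arXiv:1412.8618.
14. F. Flandoli, B. Gess, M. Scheutzow, *Synchronization by noise for order-preserving random dynamical systems*, arXiv:1503.08737.
15. L. E. Dubins, D. A. Freedman, *Invariant probabilities for certain Markov processes*, Ann. Math. Statist. 37 (1966).
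16. M. Hairer, J. C. Mattingly, *Yet another look at Harris' ergodic theorem for Markov chains*, in Seminar on Stochastic Analysis, Random Fields and Applications VI, Birkhäuser, 2011.
17. L. Russo, *On the critical percolation probabilities*, Z. Wahrsch. Verw. Gebiete 56 (1981).
18. J.-M. Azaïs, M. Wschebor, *Level Sets and Extrema of Random Processes and Fields*, Wiley, 2009.
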